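# Exact Smoothing of Weakly Coupled Diffusions on the Torus via Local Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the smoothing distribution of a network of $d$ diffusions on a torus, started independently and observed separately at times $0,\dots,T$. Each component has its own smooth drift and constant isotropic noise. The interactions may be non-gradient, may be dense and may act on the diffusion matrix. Each of them must involve boundedly many components, and together they must be weak in a Fourier norm. Under these assumptions we construct a map that transports independent uniform variables exactly to the smoothing distribution, with no time discretization. In a real-number cost model with access to the Fourier modes and the single-component likelihoods, each coordinate of the map has expected cost $O(1)$, uniformly in $d$, $T$ and the data. A mean squared error (MSE) of $\epsilon^2$ for a bounded measurable functional of boundedly many coordinates therefore costs $O(\epsilon^{-2})$, with the same uniformity. An exact sample of the whole trajectory can be updated at expected cost $O(d)$ per observation time. Unless $\mathrm{NP}=\mathrm{RP}$, neither weak coupling nor compactness can simply be dropped from a result that holds for all data.

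## 1. Introduction

Smoothing consists in inferring the trajectory of a hidden Markov process from partial observations. When the process solves a stochastic differential equation (SDE), three difficulties arise together:

- The transition density is unknown, and replacing it by a numerical scheme creates a bias.
- Particle approximations of the trajectory degenerate as the horizon $T$ grows.
- The cost of generic methods grows exponentially with the dimension.

Multilevel particle filters [15] address the first difficulty. With a non-constant diffusion matrix, their antithetic version [16] reaches an MSE of $O(\epsilon^2)$ at cost $O(\epsilon^{-2}\log(\epsilon)^2)$, for fixed time and dimension.

Houssineau, Jasra and Singh [14] proposed to replace particles by the transport maps of [21], which turn independent noise into independent trajectories. They expected the cost $O(\epsilon^{-2})$ and proved the required variance bound for a scalar linear Gaussian filter with exact maps. Their analysis leaves out the horizon. They also noted that the maps become too expensive in moderate dimension, and suggested exploiting the dependence structure between components. The cost $O(\epsilon^{-2})$ is still posed as an open problem for the recent transport filter of [4].

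The main rigorous result on the dimension is that of Rebeschini and van Handel [20], extended to smoothing in [12]. For discrete-time lattice models with a product transition density and weak interactions, their block particle filter has local errors that are uniform in time and dimension. Blocking introduces a bias, however. On a lattice of dimension $q$, their bounds require $\exp(O(\log^q(1/\epsilon)))$ particles for an error $\epsilon$. Moreover, the transition density of an interacting SDE is neither a product nor of finite range.

Exact simulation would remove the bias altogether. The method of [5] needs an SDE that reduces to unit diffusion and gradient drift. The general method of [8] has infinite expected running time. Perfect samplers built on particle methods [18] presuppose that the transitions can be simulated.

In this article the three difficulties are removed simultaneously for weakly coupled networks on a torus with componentwise observations. Under the assumptions and cost model of Section 2, Theorem 3.5 gives a transport map with the following properties.

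1. Its output has exactly the smoothing distribution of the SDE at the observation times.
2. Any $n$ coordinates of the output are computed at expected cost $O(n)$. This includes building the necessary part of the map. The constant does not depend on the dimension, the horizon, the observed values or their precision.
3. When new observations arrive, the whole sample is updated at expected cost $O(d)$ and remains exact.

To our knowledge, no earlier smoother for interacting diffusions has the first two properties, even with additive noise. Here the interactions may also enter the diffusion matrix, in which case Girsanov's theorem gives no comparison with the uncoupled system.

Several ingredients are borrowed.

- Cluster expansions for diffusions with constant diffusion matrix appear in [9].
- Random representations in Fourier space go back at least to [17].
- The induction on ratios of partition functions is Dobrushin's [10].
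- Polymers are sampled by random exploration in [7].
- The last step is coupling from the past [19] in the local form of [11, 13]. See also [2].

These perfect samplers require computable local weights. The main work here is to supply a substitute for an SDE: a bounded, unbiased and local estimator of the dependence of its transition density on one component.

Section 2 presents the model and the measure of cost. Section 3 constructs the map and proves the theorem. Section 4 gives examples and shows that restrictions of the kind we impose are needed.

## 2. Methodology for SDE smoothing

### 2.1. The SDE model

Let $V=\{1,\dots,d\}$ be a set of *sites*. Each site has state space $E=(\mathbb R/2\pi\mathbb Z)^m$, with normalized Lebesgue measure. The signal $X_s=(X_s^v)_{v\in V}$ solves
$$
\mathrm dX_s=a(X_s)\,\mathrm ds+b(X_s)\,\mathrm dW_s
$$
on $E^V$, where $a$ and $b$ are Lipschitz and
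$$
a^v(x)=f_v(x^v)+\alpha^v(x),\qquad b(x)b(x)^{\mathrm t}=\operatorname{diag}(\sigma_v^2I_m)+\beta(x).
$$
Thus $f_v$ and $\sigma_v$ describe the site $v$ in isolation, while $\alpha$ and $\beta$ describe the interactions. The letters $i,i'$ index scalar coordinates. For an integer vector $j$, put
$$
e_j(x)=e^{\mathrm i j\cdot x},\qquad \langle j\rangle=\prod_i(1+|j_i|)^3 .
$$

A *term* $\iota$ is a non-zero Fourier mode $c_\iota e_{j_\iota}$ of a scalar entry $\alpha_i$ or $\beta_{ii'}$. Its *owner* is the site containing the coordinate $i$. Its *support* $A_\iota$ consists of the sites containing $i$, $i'$ or a coordinate at which $j_\iota$ is non-zero. We make two assumptions, with known constants $M$, $r$, $\sigma$ and $\theta$.

**(A1)** For every $v$, $\ \sigma_v\ge\sigma\ge1/M$ and $\sum_j\langle j\rangle|\hat f_v(j)|\le M$.

**(A2)** Every term satisfies $|A_\iota|\le r$, and for every $v$,
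$$
\sum_{\iota:\,v\in A_\iota}\langle j_\iota\rangle|c_\iota|\le\theta .
$$

Only $\theta/\sigma^2$ will have to be small. The drifts $f_v$ need not be small or of gradient type, and a site may interact with all the others. Throughout, constants depend only on $(m,r,M)$ unless stated otherwise.

### 2.2. Smoothing and its cost

The initial distribution is a product $\bigotimes_v p_0^v$. Given the signal, the observations are independent, and the one indexed by $(v,t)$ has likelihood $g_{v,t}(X_t^v)$. The observed values are fixed.

Let $\lambda_{v,t}$ be the probability measure proportional to $g_{v,t}(x)\,\mathrm dx$ if $t\ge1$, and to $g_{v,0}(x)\,p_0^v(\mathrm dx)$ if $t=0$. With $q$ the transition density over one unit of time, the smoothing distribution is
$$
\boldsymbol p_T(\mathrm dx_{0:T})\propto\prod_{t=1}^Tq(x_{t-1},x_t)\prod_{t=0}^T\prod_{v\in V}\lambda_{v,t}(\mathrm dx_t^v).\tag{2.1}
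$$
For weak interactions $q$ will be shown to be continuous and positive, so we allow the $\lambda_{v,t}$ to be arbitrary probability measures. A missing observation corresponds to the uniform distribution and a noiseless one to a Dirac mass. A *coordinate* of the trajectory is one of the values $x_t^v$.

Arithmetic and elementary functions on real numbers, comparisons, memory accesses and uniform random numbers have unit cost. So do the following operations, whose draws are functions of uniform random numbers.

**(C1)** Given $v$, draw a term with $v\in A_\iota$ with probability $\langle j_\iota\rangle|c_\iota|/\theta$, or draw a frequency $j$ with probability $\pi_v(j)=\langle j\rangle|\hat f_v(j)|/M$. With the remaining probability nothing is returned. Fourier coefficients can also be looked up.

**(C2)** Given $(v,t)$ and a box $B\subset E$, evaluate $\lambda_{v,t}(B)$ and, if it is positive, draw from $\lambda_{v,t}(\cdot\mid B)$.

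When the coefficients are trigonometric polynomials, (C1) is provided by alias tables built while reading the model. When $m=1$, (C2) only requires the distribution function of $\lambda_{v,t}$ and its inverse.

### 2.3. Transport methodology

Let $\boldsymbol\eta$ be the law of a countable family $\boldsymbol Z$ of independent uniform variables. We look for maps $\boldsymbol G_T$ with $(\boldsymbol G_T)_\#\boldsymbol\eta=\boldsymbol p_T$ such that each coordinate of $\boldsymbol G_T(\boldsymbol Z)$ uses few entries of $\boldsymbol Z$. Entries are generated when first needed and then stored.

An *estimator* of a function $F$ is a random function $\widehat F$, generated without looking at its argument, such that $\mathbb E\widehat F(x)=F(x)$ for every $x$. In particular, the set of arguments that it reads is known before any of their values. It is *cheap* if the cost of generating it and evaluating it once is at most a random variable with bounded second moment, independently of the argument.

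The following lemma controls all the recursions below.

**Lemma 2.1.** *Tasks are processed one at a time, starting from a single task. The $n$th task creates $N_n$ new tasks and costs $C_n\ge N_n$. Suppose that, given the past, $N_n$ has mean at most $1/2$ and $C_n^2$ has mean at most $K$. Then the total number $S$ of tasks satisfies $\mathbb ES\le2$, and the second moment of the total cost is bounded in terms of $K$.*

*Proof.* For $S'=\min(S,n')$ we have $S'\le1+\sum_{n\le S'}N_n$, so $\mathbb ES'\le2$. The same inequality gives
$$
S'/2\le1+\sum_{n\le S'}\big(N_n-\mathbb E[N_n\mid\text{past}]\big).
$$
The sum is a stopped martingale with second moment at most $2K$. Hence $\|S'\|_2\le2+2\sqrt{2K}$. Likewise, the cost of the first $S'$ tasks is at most $\sqrt K S'$ plus a martingale with second moment at most $2K$. Let $n'\to\infty$. ∎

## 3. Local transport

We first expand $q$ in the interactions. We then estimate its dependence on a single site. A change of variables along each site's time line weakens the dependence in time, and coupling from the past removes what is left.

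### 3.1. Expansion of the transition density

Put $\kappa=\sigma^2/8$ and $D(k)=\frac12\sum_u\sigma_u^2|k^u|^2$, so that $D(k)\ge4\kappa|k|^2$. Define the symbol of a term by
$$
\psi_\iota(k)=\mathrm ik_i\quad\text{for a mode of }\alpha_i,\qquad
\psi_\iota(k)=-\frac{k_i^3k_{i'}}{k_i^2+k_{i'}^2}\quad\text{for a mode of }\beta_{ii'},
$$
with $0/0=0$. If $u$ owns $\iota$, then $|\psi_\iota(k)|\le|k^u|^2$ for integer $k$. Since $\beta$ is symmetric, the generator $L$ of the signal satisfies
$$
Le_k=-D(k)e_k+\sum_{u,j}\big(\mathrm i\hat f_u(j)\cdot k^u\big)\,e_j(x^u)\,e_k+\sum_\iota c_\iota\psi_\iota(k)\,e_{k+j_\iota}.\tag{3.1}
$$

Let $U\subset V$. Let $\ell=(\ell_u)_{u\in U}$, where $\ell_u$ is a finite ordered list, with repetitions allowed, of terms owned by $u$ and supported in $U$. Write $|\ell|$ for the total length of the lists, and put $c_\ell=\prod c_\iota$ and $\langle\ell\rangle=\prod\langle j_\iota\rangle$, with products over all their entries.

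A *history* on $U$ consists of an initial frequency $k(0)\in(\mathbb Z^m)^U$ and finitely many jumps at distinct times in $(0,1)$. There are two kinds of jump.

- An *own jump* at $u$ adds some $j\in\mathbb Z^m$ to $k^u$ and has factor $\mathrm i\hat f_u(j)\cdot k^u$.
- An *interaction jump* with term $\iota$ adds $j_\iota$ to $k$ and has factor $\psi_\iota(k)$.

Factors are evaluated just before the jump. The history has *type* $\ell$ if, for each $u$, its interaction jumps owned by $u$ form the list $\ell_u$ in chronological order. Its *value* is
$$
\Big(\prod\text{factors}\Big)\exp\Big(-\int_0^1D(k(s))\,\mathrm ds\Big)\,e_{k(1)}(x)\,e_{-k(0)}(x').
$$
Let $K_{U,\ell}(x,x')$ be the sum of the values of all histories of type $\ell$, integrated over the jump times.

**Lemma 3.1.** *The expression defining $K_{U,\ell}$ converges absolutely, with absolute sum at most $C^{|U|}\kappa^{-|\ell|}\langle\ell\rangle$. It has an estimator that returns either $0$ or a multiple of the value of one history. If that history has $n_0$ own jumps, then*
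$$
|\widehat K_{U,\ell}|\le C^{|U|}\kappa^{-|\ell|}\langle\ell\rangle\;2^{-n_0}\big(\max_s\langle k(s)\rangle\big)^{-1/3}.\tag{3.2}
$$
*The cost is stochastically dominated by $C(|U|+|\ell|)$ times a geometric variable of mean $3$.*

*Proof.* Draw the scalar entries of $k(0)$ independently, taking $n\in\mathbb Z$ with probability $2/(3(|n|+1)(|n|+2))$. This can be done by inversion. The probability of $k(0)$ is at least $3^{-m|U|}\langle k(0)\rangle^{-2/3}$.

Give each site $u$ three exponential clocks, each of rate
$$
\omega(k^u)=\kappa|k^u|^2+M^2/\kappa\ \ge\ 2M|k^u|.
$$
The first clock performs the interaction jump given by the next entry of $\ell_u$. The second draws $j$ from $\pi_u$ and performs that own jump. The third stops the procedure with output $0$. The output is also $0$ if a required entry or draw is missing, or if some list is not exhausted at time $1$.

Otherwise return the value of the history divided by its sampling density. Every history of type $\ell$ with non-zero value has positive density. Each ring stops the procedure with probability at least $1/3$, which gives the bound on the cost.

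In the returned ratio, an interaction jump contributes a factor of modulus at most $|k^u|^2/\omega(k^u)\le1/\kappa$. An own jump contributes at most $M|k^u|/(\langle j\rangle\omega(k^u))\le1/(2\langle j\rangle)$. The holding times contribute
$$
\exp\int_0^1\Big(3\sum_u\omega(k^u)-D(k)\Big)\mathrm ds\le e^{24M^4|U|}\exp\Big(-\kappa\int_0^1|k|^2\,\mathrm ds\Big).
$$
For each scalar coordinate put $n_i=\min_s|k_i(s)|$. Then
$$
\int_0^1k_i^2\,\mathrm ds\ge n_i^2,\qquad 1+|k_i(s)|\le(1+n_i)\prod_{\text{jumps}}(1+|j_i|).
$$
Since $\kappa\ge1/(8M^2)$, the quantity $(1+n)^3e^{-\kappa n^2}$ is bounded. Therefore
$$
\max_s\langle k(s)\rangle\,\exp\Big(-\kappa\int_0^1|k|^2\,\mathrm ds\Big)\le C^{|U|}\prod_{\text{jumps}}\langle j\rangle .
$$
Multiplying these bounds gives (3.2). The absolute sum equals $\mathbb E|\widehat K_{U,\ell}|$, so it obeys the stated bound and the estimator is unbiased. ∎

A second-order interaction produces a factor as large as $|k^u|^2$. The proof offsets this by making the jump occur at a comparable rate, which the damping $D(k)$ pays for. This is why $\beta$ need not vanish.

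**Lemma 3.2.** *If $\theta\le\kappa/2$, the signal has the continuous transition density $q=\sum_\ell c_\ell K_{V,\ell}$, and this expansion converges absolutely and uniformly.*

*Proof.* Fix $x$ and let $y_k(s)=\mathbb E_xe_k(X_s)$. By Itô's formula and (3.1),
$$
y_k(s)=e^{-D(k)s}e_k(x)+\int_0^se^{-D(k)s'}\sum_{k'}B_{kk'}\,y_{k'}(s-s')\,\mathrm ds',
$$
where $B$ collects the last two sums in (3.1). With $\Lambda=dM^2/\kappa$,
$$
\sum_{k'}|B_{kk'}|\le\sum_u\big(M|k^u|+\theta|k^u|^2\big)\le\tfrac12\big(D(k)+\Lambda\big).
$$
The integral operator therefore has norm at most $1/2$ for the norm $\sup_{k,\,s\le1}e^{-\Lambda s}|y_k(s)|$. Since $|y_k|\le1$, the function $y$ equals its Neumann series.

Multiplied by $e_{-k}(x')$, the series for $y_k(1)$ is the sum over all histories starting at $k$, with those of type $\ell$ weighted by $c_\ell$. By Lemma 3.1 and (A2), the absolute sum over all $k$ and $\ell$ is at most
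$$
C^d\prod_{u\in V}\sum_{n\ge0}(\theta/\kappa)^n<\infty .
$$
The moduli of the summands do not depend on $(x,x')$. Fourier inversion now gives the claim. ∎

In particular $q_v=K_{\{v\},\varnothing}$ is the transition density of the isolated site $v$, and
$$
c\le q_v\le C.\tag{3.3}
$$
The upper bound comes from Lemma 3.1. For the lower bound we use Aronson's estimate [3]: with noise level $1/M$ and drift bounded by $M$, the unit-time density on $\mathbb R^m$ has a Gaussian lower bound depending only on $m$ and $M$. After a time change, this bounds from below the density of site $v$ at time $(M\sigma_v)^{-2}\le1$. The Chapman–Kolmogorov equation carries the bound to time $1$.

### 3.2. Estimating the dependence on one site

Given functions $w_\gamma(x^\gamma,x'^\gamma)$ indexed by the non-empty sets $\gamma\subset V$, define
$$
\Xi_U=\sum_{\{\gamma_1,\dots,\gamma_n\}}w_{\gamma_1}\cdots w_{\gamma_n},
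$$
where the sum is over families of pairwise disjoint non-empty subsets of $U$. The empty family contributes $1$. Note that $\Xi_U$ involves only the sites in $U$.

In the next two lemmas, $\theta_0$, the number of boxes and the costs may also depend on $\delta$. This parameter will later be fixed in terms of $(m,r,M)$.

**Lemma 3.3.** *There are constants $0<c_0<C_0$ such that, for each $\delta\in(0,1/8]$, there is $\theta_0>0$ for which the following holds whenever $\theta\le\theta_0\sigma^2$.*

*(i) There are a finite partition of $E$ into boxes and functions $\bar q_v:E^2\to[c_0,C_0]$, constant on pairs of boxes and computable at bounded cost, such that*
$$
q(x,x')=\Xi_V(x,x')\prod_v\bar q_v(x^v,x'^v)\tag{3.4}
$$
*for some real functions $w_\gamma$.*

*(ii) For each $v$ one can cheaply generate a set $\Gamma\ni v$ and a real function $\widehat w$ of the sites in $\Gamma$ such that*
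$$
\mathbb E\big[\widehat w\,1_{\Gamma=\gamma}\big]=w_\gamma\ \ \text{for all }\gamma\ni v,\qquad|\widehat w|\le\delta2^{-|\Gamma|},\qquad\mathbb E|\Gamma|\le2 .
$$

*Proof.* **Isolated sites.** Let $\tilde q_v$ be the part of $K_{\{v\},\varnothing}$ coming from histories with at most $N$ jumps and $\max_s\langle k(s)\rangle\le N$. This is a finite sum. Its time integrals are divided differences of the exponential, so it is computable at a cost depending only on $N$ and $m$. It is real, because changing the sign of all frequencies conjugates the value of a history. It is also $CN$-Lipschitz.

Keeping only the other histories in $\widehat K_{\{v\},\varnothing}$ and taking the real part gives an estimator of $q_v-\tilde q_v$. By (3.2) it is bounded by $CN^{-1/3}$.

Let $\bar q_v$ be the value of $\tilde q_v$ at the centres of the boxes. Take $N$ large and then the boxes small. By (3.3), $\bar q_v$ then lies in $[c_0,C_0]=[c/2,2C]$, and
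$$
w_v^0=q_v/\bar q_v-1
$$
has a cheap estimator bounded by $\delta/4$.

**Factorization.** Call $(\gamma,\ell)$ a *diagram* if $|\ell|\ge1$ and the supports of the terms in $\ell$ form a connected hypergraph whose vertex set is $\gamma$. For a general $\ell$, split $V$ into the connected components of this hypergraph and the uncovered sites. A history of type $\ell$ is a superposition of histories on these pieces, with no constraint between their jump times. Its value is the product of their values. Hence $K_{V,\ell}$ factorizes, and each uncovered site contributes $q_u=\bar q_u(1+w_u^0)$.

Take $\theta_0\le1/16$, so that Lemma 3.2 applies. It gives (3.4) with
$$
w_\gamma=\sum_{\ell:\,(\gamma,\ell)\text{ a diagram}}\frac{c_\ell K_{\gamma,\ell}}{\prod_{u\in\gamma}\bar q_u}+\sum_u1_{\gamma=\{u\}}w_u^0 .
$$
The same symmetry of the frequencies shows that $w_\gamma$ is real.

**Sampling a diagram through $v$.** Put $p=1/(2r+3)$. A *count* is an independent variable equal to $n\ge0$ with probability $(1-p)p^n$. A *run* maintains a queue, initially containing $v$. A site is *new* if it has never been in the queue. The site $u$ at the head of the queue is served in two steps.

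(a) Draw a count, and draw that many terms by (C1) at $u$. They must all be owned by $u$, and they form $\ell_u$ in the order drawn. If $u$ carries a *witness* from step (b) at an earlier site, insert it into $\ell_u$ at a uniform position. Append to the queue, in increasing order, the new sites in the supports of the entries of $\ell_u$.

(b) Draw another count, and draw that many terms by (C1) at $u$. Their owners must be new and distinct. Append each owner to the queue, carrying its term as a witness.

The run aborts if a draw returns nothing or a requirement fails. Serving a site appends on average at most $(r+1)p/(1-p)=1/2$ sites, so at most $2$ sites are served on average. The number of draws has an exponential moment, by comparison with a subcritical branching process with geometric tails. A completed run with at least one term produces a diagram containing $v$.

Conversely, each such diagram has a *canonical run*. In step (a) this run produces the prescribed list $\ell_u$, with any witness in its original position. In step (b) it takes, in increasing order, all new sites owning a term whose support contains $u$. The witness of each is the first such term in its list.

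Once $u$ has been served, the owner of every term touching $u$ has entered the queue, and the rest of that term's support enters at the latest when its owner is served. By connectedness the canonical run recovers the whole diagram. It draws each entry of the lists exactly once. Since $(1-p)^2\ge1/4$ and $1/|\ell_u|\ge2^{-|\ell_u|}$ for a non-empty list, its probability satisfies
$$
P_v(\gamma,\ell)\ge4^{-|\gamma|}\Big(\frac p{2\theta}\Big)^{|\ell|}|c_\ell|\,\langle\ell\rangle.\tag{3.5}
$$
This probability is an explicit product. Computing it, and checking whether a run is canonical, takes time polynomial in the number of draws.

**The estimator.** With probability $1/2$, return $\Gamma=\{v\}$ and twice the estimator of $w_v^0$. Otherwise perform a run. If it is the canonical run of a diagram $(\gamma,\ell)$, return $\Gamma=\gamma$ and
$$
\widehat w=\frac{2\operatorname{Re}\big(c_\ell\widehat K_{\gamma,\ell}\big)}{P_v(\gamma,\ell)\prod_{u\in\gamma}\bar q_u}.
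$$
In all other cases return $\Gamma=\{v\}$ and $\widehat w=0$.

This procedure is cheap, has the required mean and satisfies $\mathbb E|\Gamma|\le2$. For a diagram, (3.2) and (3.5) give
$$
|\widehat w|\le2\,(4C/c_0)^{|\gamma|}\,(16\theta_0/p)^{|\ell|}.
$$
Since $|\ell|\ge1$ and $|\gamma|\le r|\ell|$, this is at most $\delta2^{-|\gamma|}$ when $\theta_0$ is small enough. ∎

The function $\Xi_V$ involves all the sites and can be exponentially large or small in $d$. We will only need the following ratios.

**Lemma 3.4.** *In the setting of Lemma 3.3, $\Xi_U>0$ for every $U\subset V$. For $v\in U$, the function*
$$
S_{U,v}=\Xi_U/\Xi_{U\setminus\{v\}}-1
$$
*has a cheap estimator that is bounded by $\delta$ and reads at most $4$ sites on average.*

*Proof.* We use induction on $|U|$, starting from $\Xi_\varnothing=1$. Separating the set that contains $v$ gives
$$
S_{U,v}=\sum_{v\in\gamma\subset U}w_\gamma\,\frac{\Xi_{U\setminus\gamma}}{\Xi_{U\setminus\{v\}}}.
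$$
Remove the sites of $\gamma\setminus\{v\}$ one at a time. This writes the last ratio as a product of $|\gamma|-1$ factors $(1+S_{U',v'})^{-1}$ with $|U'|<|U|$.

To estimate one such factor, draw $N$ with $\mathbb P(N=n)=\delta^n$ for $n\ge1$, and $N=0$ otherwise. Return $1$ if $N=0$. If $N\ge1$, return
$$
1+\prod_{n=1}^N\big(-\widehat S_{U',v'}^{(n)}/\delta\big),
$$
using independent copies of the estimator given by the induction. The result lies in $[0,2]$ and has mean $\sum_{n\ge0}(-S_{U',v'})^n=(1+S_{U',v'})^{-1}$.

Now draw $(\Gamma,\widehat w)$ at $v$. Return $0$ if $\Gamma\not\subset U$. Otherwise return $\widehat w$ times independent estimators of the $|\Gamma|-1$ factors. This is an estimator of $S_{U,v}$ bounded by $\delta$. In particular $|S_{U,v}|\le\delta$, so $\Xi_U>0$.

Each call makes on average at most $\mathbb E(|\Gamma|-1)\,\delta/(1-\delta)^2\le1/2$ recursive calls. By Lemma 2.1 the estimator is cheap and involves at most $2$ calls on average. Each call reads at most $2$ sites in conditional mean, which gives the bound $4$. ∎

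### 3.3. Transport along the time axis

By (2.1) and (3.4), $\boldsymbol p_T$ is obtained by weighting the independent chains
$$
\bar{\boldsymbol p}^v(\mathrm dx_{0:T}^v)\propto\prod_{t=1}^T\bar q_v(x_{t-1}^v,x_t^v)\prod_{t=0}^T\lambda_{v,t}(\mathrm dx_t^v)
$$
with $\prod_t\Xi_V(x_{t-1},x_t)$. The dependence within each chain may be strong, so we change variables to weaken it.

Fix an integer $R$ and call the times $nR\le T$ *knots*. Let $Q_{v,n}(x,x')$ be the product of the factors $\bar q_v$ between the knots $nR$ and $(n+1)R$, integrated against $\lambda_{v,t}$ at the times strictly between them. For the last knot, define $Q_{v,n}$ by integrating over all remaining times, so that it does not depend on $x'$. Put $Q_{v,-1}=1$. Fix a point $o\in E$ and set
$$
F_{v,n}(x,x')=\frac{Q_{v,n}(x,x')\,Q_{v,n}(o,o)}{Q_{v,n}(x,o)\,Q_{v,n}(o,x')}.
$$
This equals $1$ for $n=-1$ and for the last knot.

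Birkhoff's theorem [6] states that an integral operator with kernel in $[c_0,C_0]$ contracts the distance $\sup\log(g/g')-\inf\log(g/g')$ between positive functions by the factor $\rho=(C_0-c_0)/(C_0+c_0)$. The functions $Q_{v,n}(\cdot,x')$ and $Q_{v,n}(\cdot,o)$ are the images of $\bar q_v(\cdot,x')$ and $\bar q_v(\cdot,o)$ under $R-1$ such operators. Hence, for all data,
$$
|\log F_{v,n}|\le2\log(C_0/c_0)\,\rho^{R-1}.\tag{3.6}
$$

For each site and knot, introduce a variable $\xi_{v,n}$ with reference law $\mu_{v,n}$. Under this law it has two independent parts.

- The first is the state at the knot, with law proportional to $Q_{v,n-1}(o,x)\,Q_{v,n}(x,o)\,\lambda_{v,nR}(\mathrm dx)$.
- The second contains, for each time $t\le T$ with $nR<t<(n+1)R$, one uniform variable and one draw from $\lambda_{v,t}(\cdot\mid B)$ for every box $B$ of positive mass.

Under $\bar{\boldsymbol p}^v$, given the states at the knots, the boxes visited in each segment form a finite Markov chain. Its transitions are found by the usual backward recursion. The uniform variables select these boxes by inversion, and the stored draws give the states within them.

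This defines a map $x=\Psi(\xi)$. The states $x_t^v$ with $nR\le t\le(n+1)R$ depend only on $\xi_{v,n}$ and on the knot state of $\xi_{v,n+1}$, if that variable exists. By (C2), drawing from $\mu_{v,n}$, evaluating $F_{v,n}$ and evaluating one coordinate of $\Psi$ all have bounded cost.

By the definition of $F_{v,n}$, the map $\Psi$ sends the law proportional to $\prod F_{v,n}\prod\mu_{v,n}$ to $\bigotimes_v\bar{\boldsymbol p}^v$. Therefore $\boldsymbol p_T=\Psi_\#\nu$, where
$$
\nu(\mathrm d\xi)\propto\prod_{t=1}^T\Xi_V(x_{t-1},x_t)\prod_{v,n}F_{v,n}\prod_{v,n}\mu_{v,n}(\mathrm d\xi_{v,n}),\qquad x=\Psi(\xi),
$$
and each $F_{v,n}$ is evaluated at its two knot states.

Recall that $\Xi_V=(1+S_{V,v})\,\Xi_{V\setminus\{v\}}$ and that $\Xi_{V\setminus\{v\}}$ does not involve the site $v$. Under $\nu$, the conditional law of $\xi_{v,n}$ given the other variables is thus proportional to $H_{v,n}\,\mu_{v,n}$, where
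$$
H_{v,n}=F_{v,n-1}F_{v,n}\prod_{\substack{(n-1)R<t\le(n+1)R\\1\le t\le T}}\big(1+S_{V,v}(x_{t-1},x_t)\big).
$$
Let $\widehat H_{v,n}$ be the estimator obtained by replacing each $S_{V,v}$ with an independent estimator from Lemma 3.4. On average it reads at most $2+2R\cdot4\cdot2\le18R$ variables other than $\xi_{v,n}$. All of them have knot index $n-1$, $n$ or $n+1$.

We now fix the constants. Put $\tau=1/(80R)$ and choose $R$ so that the right side of (3.6) is at most $\tau/8$. This choice involves only $c_0$ and $C_0$, which do not depend on $\delta$. Then take $\delta=\tau/(16R)$ and the corresponding $\theta_0$ from Lemma 3.3. We obtain $|\log\widehat H_{v,n}|\le\tau/4+4R\delta=\tau/2$, and so
$$
|\widehat H_{v,n}-1|\le\tau.\tag{3.7}
$$

### 3.4. The transport map

An *update* of $\xi_{v,n}$ repeats the following trial until a proposal is accepted.

1. Draw a proposal from $\mu_{v,n}$ and a uniform variable $Y$ on $[0,1+\tau]$.
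2. If $Y\le1-\tau$, accept outright.
3. Otherwise generate $\widehat H_{v,n}$, evaluate it at the proposal and the current values of the other variables, and accept if $Y\le\widehat H_{v,n}$.

By (3.7), a proposal is accepted with probability $H_{v,n}/(1+\tau)$. The update therefore samples the conditional law exactly and preserves $\nu$.

All trials up to the first outright acceptance can be generated without knowing the other variables. Call these trials the *card* of the update. A card contains $2\tau/(1-\tau)$ estimators on average, so the mean number of other variables that it reads is at most
$$
\frac{2\tau}{1-\tau}\,18R=\frac{36R}{80R-1}\le\frac12.\tag{3.8}
$$
The cost of generating and evaluating a card has bounded second moment.

A *sweep* updates all the variables in the lexicographic order of $(n,v)$. Consider infinitely many sweeps, numbered $h=0,1,2,\dots$ backwards, so that sweep $0$ is performed last. The card of the update $(v,n,h)$ is generated from its own infinite subfamily of $\boldsymbol Z$.

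The *parents* of an update are the most recent earlier updates of the variables read by its card. If an update has finitely many ancestors, its value is determined recursively by their cards. Let $\xi^*$ be the family of values determined in this way in sweep $0$, and define
$$
\boldsymbol G_T(\boldsymbol Z)=\Psi(\xi^*).
$$
No sweep is carried out in full. Only the ancestors of the requested coordinates are explored.

**Theorem 3.5.** *For all $m$, $r$ and $M$ there are $\theta_0,c,C>0$ with the following property. Suppose that the model on $E^V$ satisfies (A1) and (A2) with $\theta\le\theta_0\sigma^2$. Then, for every $d$, every $T$ and all probability measures $\lambda_{v,t}$, the following hold in the cost model of Section 2.2.*

*(i) The map $\boldsymbol G_T$ is defined almost surely and $(\boldsymbol G_T)_\#\boldsymbol\eta=\boldsymbol p_T$.*

*(ii) The cost of computing one coordinate $G_T^{v,t}(\boldsymbol Z)$ has second moment at most $C$. Any $n$ prescribed coordinates are computed jointly at expected cost at most $Cn$.*

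*(iii) For $t\le T$,*
$$
\mathbb P\big(G_{T'}^{v,t}(\boldsymbol Z)\ne G_T^{v,t}(\boldsymbol Z)\text{ for some }T'>T\big)\le Ce^{-c(T-t)}.
$$
*The whole trajectory $\boldsymbol G_T(\boldsymbol Z)$ can be maintained as $T$ increases, at expected cost at most $Cd$ per step.*

*Proof.* A chain of successive parents moves strictly backwards through the sweeps, so it involves distinct and independent cards. By (3.8), the expected number of such chains of length $g$ starting from a given update is at most $2^{-g}$. Hence
$$
\mathbb P(\text{the update has an ancestor in generation }g)\le2^{-g}.\tag{3.9}
$$
Each card has finitely many parents. Every update therefore has finitely many ancestors almost surely.

(i) Start from an independent draw from $\nu$ and apply the sweeps $h,h-1,\dots,0$. The result has law $\nu$. It equals $\xi^*$ whenever all ancestors of sweep $0$ lie in these sweeps. There are finitely many variables, so the probability of this event tends to $1$ as $h\to\infty$. Thus $\xi^*$ has law $\nu$, and $\Psi(\xi^*)$ has law $\boldsymbol p_T$.

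(ii) A coordinate requires the values of at most two updates in sweep $0$. Explore the ancestors of each, visiting every update once. The card of a newly visited update is independent of those already revealed. By (3.8), Lemma 2.1 applies. Once the ancestors are known, their values are computed parents first, with each card evaluated once. This proves the bound for one coordinate. Adding the costs proves the bound for $n$ coordinates.

(iii) If $(n+1)R\le T$, the card and the rule of the update $(v,n,h)$ are the same for all horizons $T'\ge T$. Call a coordinate *settled* at horizon $T$ if this inequality holds for the updates that it requires and for all their ancestors. A settled coordinate stays settled and keeps its value at every later horizon.

The updates required by $(v,t)$ have knot index at most $t/R+1$, and this index changes by at most $1$ per generation. An unsettled coordinate therefore has a chain of parents of length greater than $(T-t)/R-2$. By (3.9),
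$$
\mathbb P\big((v,t)\text{ is unsettled at horizon }T\big)\le8\cdot2^{-(T-t)/R}.
$$
This proves the first assertion.

For the second, keep a list of the unsettled coordinates. Whether a coordinate is settled is seen while computing it. At horizon $T+1$, compute only the listed coordinates and the $d$ new ones, using the same $\boldsymbol Z$. By (ii) and the Cauchy–Schwarz inequality, the expected cost is at most
$$
Cd\Big(1+\sum_{t\le T}2^{-(T-t)/(2R)}\Big)\le C'd.\qquad∎
$$

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, let $\varphi$ be a measurable function of $n$ coordinates with $|\varphi|\le1$, and let $0<\epsilon\le1$. There is an unbiased estimator of $\boldsymbol p_T(\varphi)$ with MSE at most $\epsilon^2$. It uses $\lceil\epsilon^{-2}\rceil$ evaluations of $\varphi$ and has additional expected cost at most $Cn\epsilon^{-2}$. The same bounds hold for an average of any number of such functions.*

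*Proof.* Average $\varphi(\boldsymbol G_T(\boldsymbol Z))$ over $\lceil\epsilon^{-2}\rceil$ independent copies of $\boldsymbol Z$. For an average of functions, select one of them uniformly for each copy. ∎

## 4. Study of the assumptions

### 4.1. Coupled oscillators

Take $m=1$ and
$$
\mathrm dX_s^v=\Big(f_v(X_s^v)+\sum_{u\ne v}J_{uv}\sin(X_s^u-X_s^v+\phi_{uv})\Big)\mathrm ds+\sigma\,\mathrm dW_s^v .
$$
Assumption (A2) holds with $r=2$ and $\theta=64\max_v\sum_u(|J_{uv}|+|J_{vu}|)$. No symmetry of $J$ is needed, and $f_v$ may have several wells. Both lattices and mean-field networks with $J_{uv}=J/d$ are covered below a coupling threshold that does not depend on $d$.

### 4.2. Nonlinear diffusion

On a ring of $d\ge3$ sites, consider
$$
\mathrm dX_s^v=f_v(X_s^v)\,\mathrm ds+\sigma\sqrt{1+\vartheta\cos X_s^{v+1}}\;\mathrm dW_s^v .
$$
Here $\theta=16\sigma^2|\vartheta|$, so the theorem applies under (A1) when $|\vartheta|\le\theta_0/16$. For $\vartheta\ne0$, the quadratic variations show that the law of the path is singular with respect to that of the uncoupled system.

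### 4.3. Strong interactions and unbounded states

A sparse dependence structure alone does not make smoothing tractable. On an unbounded state space, even weak coupling does not.

**Proposition 4.1.** *There are constants $\sigma,\theta_1>0$ with the following property. Consider models with $m=1$, $r=3$, $T=1$, $f_v=0$, $\beta=0$ and $\sigma_v=\sigma$, in which each site enters at most three drifts. Take either of the following classes:*

*(i) models on the circle satisfying (A2) with $\theta=\theta_1$;*

*(ii) models on the real line with periodic coefficients satisfying (A2), for any fixed $\theta>0$.*

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in $d$ can sample the smoothing law of $X_0$, rounded to $d$ binary places, within total variation $1/4$ for all models in the class and all data.*

*Proof.* By [1], there is $\zeta\in(0,1/4)$ such that approximating the maximum cut of a cubic graph within a factor $1-4\zeta$ is NP-hard. Take a cubic graph with $n$ vertices, and create one site for each vertex and each edge.

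A vertex site has no drift, starts uniformly on $[0,2\pi)$ and is unobserved. The site of an edge $uv$ starts at $0$ and has drift $B\sigma^2\cos x^u\cos x^v$, for a constant $B$ to be chosen. It is observed without noise at time $1$, with value $-1$. Assumption (A2) holds with $\theta_1=192B\sigma^2$.

Given the vertex paths, the state of an edge at time $1$ is a wrapped Gaussian with variance $\sigma^2$ and mean $B\sigma^2z_{uv}$, where
$$
z_{uv}=\int_0^1\cos X_s^u\cos X_s^v\,\mathrm ds .
$$
As $\sigma\to0$ with $B$ fixed, its density at $-1$ is proportional to $\exp(-Bz_{uv}+o(1))$, uniformly in $|z_{uv}|\le1$. With $W_*^u=\sup_{s\le1}|W_s^u|$, we also have
$$
|z_{uv}-\cos X_0^u\cos X_0^v|\le\sigma(W_*^u+W_*^v),\qquad\mathbb Ee^{\pm3B\sigma W_*^u}\to1 .
$$
Put $\mathcal E(x)=\sum_{uv}\cos x^u\cos x^v$. For $\sigma$ small in terms of $B$, the smoothing density of the initial vertex states is therefore proportional to $e^{-B\mathcal E(x)}$ times a factor in $[e^{-n},e^n]$.

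The points within sup-distance $\zeta$ of a minimizer of $\mathcal E$ have normalized volume $(\zeta/\pi)^n$, and on this set $\mathcal E\le\min\mathcal E+3n\zeta$. Consequently
$$
\boldsymbol p_1\big(\mathcal E>\min\mathcal E+4n\zeta\big)\le e^{2n}(\pi/\zeta)^ne^{-Bn\zeta}\le\tfrac14
$$
when $B$ is large in terms of $\zeta$. For large $n$, a sampler as in the statement would thus return, with probability at least $1/2$, a point with $\mathcal E\le\min\mathcal E+5n\zeta$.

The function $\mathcal E$ is multilinear in the cosines. They can therefore be moved to $\pm1$, one at a time, without increasing it. At such points $\mathcal E$ equals $3n/2$ minus twice the size of the corresponding cut. The maximum cut has size at least $3n/4$, so the cut obtained is within a factor $1-4\zeta$ of it. This would imply $\mathrm{NP}=\mathrm{RP}$, which proves (i).

On the real line, replace the amplitude $B\sigma^2$ by any $A\in(0,B\sigma^2]$, and the observed value by $-B\sigma^2/A$. The likelihood of an edge is then proportional to $\exp(-Bz_{uv}-A^2z_{uv}^2/(2\sigma^2))$. The second term in the exponent has modulus at most $B^2\sigma^2/2$, so the same argument applies. Since $A$ can be arbitrarily small, (ii) follows. ∎

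This proposition concerns worst-case data. It does not exclude positive results for data generated by the model.

## 5. Conclusion

For weakly coupled diffusions on a torus with componentwise observations, the smoothing distribution is the exact image of independent noise under a map whose coordinates have bounded expected cost. The construction uses a random expansion of the transition density in Fourier space, a change of variables along each time line, and local coupling from the past. In this class it gives the cost $O(\epsilon^{-2})$ sought in [14] for bounded measurable local functionals. The cost of the map is included, and the bound is uniform in the dimension, the horizon and the data.

The constants have not been optimized, and no claim is made about the practical efficiency of the algorithm as written. Two questions remain open. One is whether the smallness of $\theta$ can be replaced by a spatial mixing condition on the smoother. The other is whether the result holds on $\mathbb R^d$ for typical observations.
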